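\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{\bf Sequential Likelihood Estimators with Randomized Sketching: Full-Data Precision in One Pass and in Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential sketching reaches the precision of ordinary least squares by mixing the rows of the data and then revisiting them. We show that full-data precision needs neither step, even for estimators with no sufficient statistic of fixed size. Our first algorithm covers linear models with log-concave noise, quantile regression, and generalized linear models whose variances are bounded above and below. It reads an arbitrary $N\times d$ design once, in an arbitrary order, and minimizes the \emph{total} loss to \emph{additive} error $\epsilon$. It stores $\poly(d,\log N,1/\epsilon)$ rows, runs in nearly input-sparsity time, and needs no rank or leverage condition. For logistic regression with large linear predictors, we prove that this guarantee is impossible: with $o(N)$ bits, the distance to the maximum likelihood estimator cannot be made smaller than order $\sqrt h$, where $h$ is the largest variance of a fitted linear predictor. Our second algorithm attains this limit up to a factor $d$ and logarithms, and is therefore asymptotically efficient in every row order when $h$ is small.

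\bigskip
\noindent{\bf Keywords:} maximum likelihood estimation, randomized sketching, streaming algorithms, fixed design

\noindent{\bf MSC codes:} 62J12, 62L12, 68W20, 68W27
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X\in\R^{N\times d}$ be a fixed feature matrix with rows $x_1^\top,\ldots,x_N^\top$. The responses $y_1,\ldots,y_N$ are independent, and the law of $y_t$ depends on an unknown $\beta\in\R^d$ through $\eta_t=x_t^\top\beta$. The linear model $Y=X\beta+\zeta$ is the basic example. The full-data estimator $\hat\beta$ minimizes $f_N$, where
\begin{equation}\label{eq:loss}
f_t(\theta)=\sum_{j\le t}\phi_j(x_j^\top\theta)
\end{equation}
and $\phi_j:\R\to\R$ is a convex loss determined by $y_j$. If $\phi_j$ is the negative log-likelihood, then $\hat\beta$ is the maximum likelihood estimator (MLE). We ask how cheaply its precision can be obtained.

For the squared loss, solving one small sketched problem loses much of this precision \cite{PW}. Chen, Xie and Yang \cite{CXY} recover it with a sequence of growing sketches, each solved from the previous estimate; see also \cite{CXYZ}. Their method first applies a randomized Hadamard transform to all rows and ends with iterations on the full data. Both steps need the whole data set, and mixing rows does not preserve a non-quadratic loss.

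Two lines of work read the data only once. The first consists of stochastic approximation and its relatives \cite{PJ,FGKS,LS,CLZ,GPS}. These methods can match $\hat\beta$ for identically distributed rows, since early rows then resemble later ones. A file sorted by time, site or category has no such property.

The second line consists of streaming coresets \cite{CMP,MSSW,WY}. They allow any order, but give a relative error $\epsilon'$ in $f_N$ at a cost polynomial in $1/\epsilon'$. Typically $f_N$ is of order $N$, while $f_N(\beta)-f_N(\hat\beta)$ is of order $d$. Full-data precision thus requires $\epsilon'\ll d/N$, and the bounds then give no compression. For arbitrary responses this cannot be repaired. With $d=1$, the absolute loss and an odd number of integer responses, an additive error below $1/2$ determines the median, which takes linear storage in one pass \cite{MP}.

We treat the case that lies between these two lines. The design and its order are arbitrary, and the responses follow the statistical model. The three issues raised in \cite{CXY} return in a harder form. The sketches must be built without rereading a row. Each stage must end by a computable rule, although $\beta$ may be unidentifiable until late in the stream. Finally, the last estimator must reach full-data precision with no full-data stage.

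\subsection{Contributions}
First, we show that one pass recovers $f_N$ to additive error $\epsilon$ on the whole region relevant to inference (Theorem~\ref{thm:main}). The number of stored rows is polylogarithmic in $N$, and the guarantee holds at all times simultaneously. It applies to every design, including those for which $\hat\beta$ is far from Gaussian. Variances may differ between rows in quantile regression, and their laws need not be known. In that case about $d\sqrt N$ rows also suffice to find $\hat\beta$ exactly (Corollary~\ref{cor:exact}).

Second, we treat generalized linear models with no lower bound on the variances. A cutting-plane rule produces a sequence of estimators whose cumulative Kullback--Leibler error, outside a few rows, is $d$ times a squared logarithm (Theorem~\ref{thm:pilot}). This gives an efficient one-pass estimator for logistic regression whose memory depends only logarithmically on $\|\beta\|$ (Theorem~\ref{thm:glm}).

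Third, we prove that the two cases really differ. In well-specified logistic regression, improving the dependence of Theorem~\ref{thm:glm} on the leverage requires $\Omega(N)$ bits (Theorem~\ref{thm:lower}).

To our knowledge, Theorem~\ref{thm:main} is the first additive guarantee for these losses with polylogarithmic memory and no condition on the design or its order.

\subsection{Additional related work}
Recursive quasi-Newton estimators can be efficient for regressors that are not identically distributed \cite{ZG}. That theory is asymptotic, with fixed dimension, bounded regressors and a fixed compact parameter set. Online logistic methods with small memory \cite{JGR,FAJC} allow arbitrary rows, but bound regret or confidence radii with polynomial dependence on $\|\beta\|$. The method of \cite{FKLMS} has logarithmic dependence and keeps all the data. Our second estimator sums local quadratic models, as renewable estimation does \cite{LS}. What is new there is the choice of the expansion points.

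Several of our tools come from elsewhere. Subsampling a likelihood around a Taylor expansion is used in Markov chain Monte Carlo \cite{BDH}. Online sampling by leverage or sensitivity appears in \cite{CMP,KSWY}, and its acceleration by random projections in \cite{CMP,JPW}. Condition \eqref{eq:R1} below is a form of the central condition \cite{vE}. Cutting planes through a sampled centroid are due to \cite{BV}. Corollary~\ref{cor:exact} extends the $\sqrt N$ bound for the median of a randomly ordered stream \cite{MP}, and aggregates rows as in \cite{PK}. Our lower bound uses the indexing problem, as does the worst-case bound of \cite{MSSW}.

\subsection{Organization}
Section~\ref{sec:frame} describes the framework, and Section~\ref{sec:impl} gives two implementations. Section~\ref{sec:theory} states their guarantees and the lower bound. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

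\subsection{Notation}
We write $\|u\|_V^2=u^\top Vu$, and $\nnz(X)$ is the number of nonzero entries of $X$. The letters $C$ and $c$ denote large and small absolute constants that may change between occurrences. Logarithms are natural.

Throughout, $N\ge\max\{d,3\}$ and $\epsilon,\delta\in(0,1/2)$. We scale the design so that $\|x_t\|\le1$. We are given $R$ with $\|\beta\|\le R-1$, and set $\Theta=\{\theta:\|\theta\|\le R\}$. We are also given $\Lambda\ge1$ such that, with probability at least $1-\delta$, all subgradients of all $\phi_t$ on $[-R,R]$ are at most $\Lambda$ in magnitude. These two scales enter our bounds only through
\[
L=\log\frac{NR\Lambda}{\epsilon\delta}.
\]
Upper bounds count real numbers and arithmetic operations. A random draw, or an evaluation of a scalar function of the model, has unit cost. We do not analyze rounding errors.

\section{The sequential framework}\label{sec:frame}
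When row $t$ arrives, the algorithm holds an estimate $c_t\in\Theta$, called the \emph{anchor}. Let $\bar\eta_t=x_t^\top c_t$, fix a subgradient $\phi_t'(\bar\eta_t)$, and define the remainder
\[
D_t(u)=\phi_t(\bar\eta_t+u)-\phi_t(\bar\eta_t)-\phi_t'(\bar\eta_t)u\ \ge0 .
\]
Affine functions can be summed exactly in $d+1$ numbers, so only the remainders need sketching. We draw $a_t\sim\mathrm{Bernoulli}(\pi_t)$ and store the row if $a_t=1$. The sketched loss is the convex function
\begin{equation}\label{eq:sketch}
\tilde f_t(\theta)=\sum_{j\le t}\Big[\phi_j(\bar\eta_j)+\phi_j'(\bar\eta_j)\,x_j^\top(\theta-c_j)+\frac{a_j}{\pi_j}D_j\big(x_j^\top(\theta-c_j)\big)\Big],
\end{equation}
with $0/0=0$. For the squared loss and a constant anchor, minimizing \eqref{eq:sketch} is one step of the iterative Hessian sketch \cite{PW}. Here the anchor improves during the pass, in the spirit of the warm starts of \cite{CXY}.

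Although the loss is of order $N$, suitable anchors make the sampled remainders sum to $\poly(d,L)$ near $\beta$. A modest relative error in that sum is then a small additive error in $f_N$. The anchors need not be close to $\beta$. They need only predict well along the rows that actually arrive.

\section{Two efficient implementations}\label{sec:impl}
Both implementations use a \emph{probe} $q(x;V)$ satisfying
\begin{equation}\label{eq:probe}
x^\top V^{-1}x\le q(x;V)\le4\,x^\top V^{-1}x .
\end{equation}
Whenever $V$ changes, we draw a fresh standard Gaussian matrix $G$ with $J=\lceil CL\rceil$ rows, store $GV^{-1/2}$, and put $q(x;V)=2\|GV^{-1/2}x\|^2/J$. By the chi-square tail bound and a union bound over pairs of times, all probes satisfy \eqref{eq:probe} with probability at least $1-\delta$.

\subsection{Regular models}
\begin{definition}\label{def:reg}
Let $\kappa\ge1$. Let $\omega:[0,\infty)\to[0,1]$ be nondecreasing, with $\omega(w)\le4(w/u)^2\omega(u)$ for $0<u\le w$. The model is \emph{$(\omega,\kappa)$-regular} if, for all $t$ and all $u\in\R$,
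\begin{align}
\E\exp\big\{-\tfrac12[\phi_t(\eta_t+u)-\phi_t(\eta_t)]\big\}&\le1-\omega(|u|),\label{eq:R1}\\
\E\min\big\{1,\ \phi_t(\eta_t+u)+\phi_t(\eta_t-u)-2\phi_t(\eta_t)\big\}&\le\kappa\,\omega(|u|).\label{eq:R2}
\end{align}
\end{definition}
The first condition says that a row gives information about a shift $u$. The second says that its departure from linearity is at most proportional to that information. Both concern one response at a time.

We call a model \emph{canonical} if $y_t$ has density $\exp\{y\eta_t-\psi(\eta_t)\}$ with respect to a fixed measure, where $\psi$ is finite on $\R$ and $|\psi'''|\le\psi''$. Then $\phi_t(\eta)=\psi(\eta)-y_t\eta$, and $v_t=\psi''(\eta_t)$ is the variance of $y_t$. Logistic and Poisson regression are canonical.

\begin{lemma}\label{lem:examples}
The following models are regular.
\begin{enumerate}
\item[(i)] The linear model with any positive log-concave noise density $p$ and $\phi_t(\eta)=-\log p(y_t-\eta)$. Here $\omega(u)=1-\int\sqrt{p(z)p(z-u)}\,dz$ and $\kappa=12$.
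\item[(ii)] Quantile regression at level $\tau$, with a suitably scaled check loss, if each $\zeta_t$ has $\tau$-quantile zero, satisfies $\E e^{|\zeta_t|/M}\le2$, and has a density at most $M$ on $\R$ and at least $1/M$ on $[-1,1]$. Here $\omega(u)=c'\min\{u^2,1\}$. The scaling, $c'$ and $\kappa$ depend only on $\tau$ and $M$.
\item[(iii)] Canonical models with $0<v_-\le v_t\le v_+$, where $v_-\le1\le v_+$. Here $\omega(u)=cv_-\min\{u^2,1\}$ and $\kappa=Cv_+/v_-$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:reg} takes $\omega$ and $\kappa$ as input. We enlarge $\Lambda$ so that $\omega(1/\Lambda)\le1/N$; in case (i), $\Lambda\ge N\sup p$ suffices. The algorithm keeps a matrix $V$ whose ellipsoid bounds the uncertainty $w_t$ in the next linear predictor. A row is sampled according to the size of its remainder over that range.

\begin{algorithm}[ht]
\caption{One-pass estimation in regular models}\label{alg:reg}
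\begin{algorithmic}
\STATE $\Gamma\leftarrow CdL$, \ $K\leftarrow C\kappa d^3L^3/\epsilon^2$, \ $V\leftarrow R^{-2}I_d$, \ $c_1\leftarrow0$
\FOR{$t\leftarrow1$ {\bfseries to} $N$}
\STATE $w_t\leftarrow\max\{1/\Lambda,\sqrt{\Gamma q(x_t;V)}\}$
\STATE $S_t\leftarrow\max\{D_t(2w_t),D_t(-2w_t)\}$, \ $\pi_t\leftarrow\min\{1,KS_t\}$
\STATE Draw $a_t\sim\mathrm{Bernoulli}(\pi_t)$ and update $\tilde f_t$ by \eqref{eq:sketch}
\STATE Draw $b_t\sim\mathrm{Bernoulli}(\omega(w_t))$ and set $c_{t+1}\leftarrow c_t$
\IF{$b_t=1$}
\STATE $V\leftarrow V+x_tx_t^\top/w_t^2$
\STATE $c_{t+1}\leftarrow$ a minimizer of $\tilde f_t$ over $\Theta$, to additive error $\epsilon/2$
\ENDIF
\ENDFOR
\STATE Return a minimizer $\tilde\beta$ of $\tilde f_N$ over $\Theta$, to additive error $\epsilon/2$
\end{algorithmic}
\end{algorithm}

\subsection{Canonical models with arbitrary variances}
For logistic regression with $|\eta_t|\le B$, Lemma~\ref{lem:examples} gives $\kappa=O(e^B)$. When $B$ is large, a response may constrain $\beta$ from one side only. Algorithm~\ref{alg:glm} therefore replaces the ellipsoid by a log-concave distribution $\nu$ on $\Theta$.

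During a stage, the anchor is an approximate centroid of $\nu$, and the score at the anchor is accumulated. The stage ends when this score excludes a constant fraction of $\nu$. The row that ends it is called \emph{terminal}. We then cut $\nu$ and also tilt it exponentially. The cuts bound the number of stages, and the tilts bound the total error of the anchors. The remainders are replaced by their quadratic terms, which are sampled into one matrix $H$.

\begin{algorithm}[ht]
\caption{One-pass estimation in canonical models}\label{alg:glm}
\begin{algorithmic}
\STATE $\lambda\leftarrow1+\log(N/\delta)$, \ $\alpha\leftarrow c/\lambda$, \ $K\leftarrow Cd^3L^2/(\epsilon^2\delta^3)$, \ $\lambda_0\leftarrow c\epsilon\delta/(dR\Lambda)$
\STATE $\nu\leftarrow$ uniform on $\Theta$, \ $H\leftarrow\lambda_0I_d$, \ $b\leftarrow0$
\FOR{$t\leftarrow1$ {\bfseries to} $N$}
\IF{$t=1$ or row $t-1$ was terminal}
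\STATE $\bar c\leftarrow$ the mean of $\lceil CdL\rceil$ samples from $\nu$, \ $g\leftarrow0$
\STATE Draw $\lceil CL\rceil$ further samples from $\nu$ as test points
\ENDIF
\STATE $c_t\leftarrow\bar c$, \ $r_t\leftarrow y_t-\psi'(\bar\eta_t)$, \ $\bar v_t\leftarrow\psi''(\bar\eta_t)$, \ $g^+\leftarrow g+r_tx_t$
\IF{at least $1/8$ of the test points $\theta$ have $(\theta-\bar c)^\top g^+<-\lambda$}
\STATE Declare row $t$ terminal
\STATE Multiply $\nu$ by $e^{\alpha(\theta-\bar c)^\top g}\,\mathbf 1\{(\theta-\bar c)^\top g^+\ge-\lambda\}$ and normalize
\ELSE
\STATE $g\leftarrow g^+$, \ $\pi_t\leftarrow\min\{1,K\bar v_tq(x_t;H)\}$, \ draw $a_t\sim\mathrm{Bernoulli}(\pi_t)$
\STATE $H\leftarrow H+(a_t/\pi_t)\bar v_tx_tx_t^\top$, \ $b\leftarrow b+[r_t+(a_t/\pi_t)\bar v_t\bar\eta_t]x_t$
\ENDIF
\ENDFOR
\STATE Return $\tilde\beta=H^{-1}b$
\end{algorithmic}
\end{algorithm}

The distribution $\nu$ is stored as one tilt vector and a list of half-spaces, so its normalizing constant is never computed. The inner products with the test points are updated incrementally.

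\section{The precision of the sequential estimators}\label{sec:theory}
Our main result concerns Algorithm~\ref{alg:reg}. Probabilities are over both the responses and the algorithm.

\begin{theorem}\label{thm:main}
Consider an $(\omega,\kappa)$-regular model, with any design in any order. With probability at least $1-C\delta$, the following hold for all $t\le N$.
\begin{enumerate}
\item[(a)] On $\mathcal B_t=\{\theta\in\Theta:f_t(\theta)\le f_t(\beta)+dL\}$ we have $|\tilde f_t-f_t|\le\epsilon$. On $\Theta\setminus\mathcal B_t$ we have $\tilde f_t\ge f_t(\beta)+dL-\epsilon$.
\item[(b)] Every $\tilde\beta$ that minimizes $\tilde f_t$ over $\Theta$ to error $\epsilon/2$ satisfies
\[
f_t(\tilde\beta)\le\min_{\theta\in\Theta}f_t(\theta)+\epsilon .
\]
\item[(c)] Algorithm~\ref{alg:reg} stores $O(\kappa^2d^5L^5/\epsilon^2)$ rows. Its total running time is $O(L(\nnz(X)+N))+\poly(d,\kappa,L,1/\epsilon)$.
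\end{enumerate}
\end{theorem}

For a likelihood loss, part (a) also preserves likelihood ratio statistics and likelihood-based confidence regions on $\mathcal B_t$, up to an additive $O(\epsilon)$ in the log-likelihood. For the check loss, most remainders vanish on the relevant range, so all the others can be kept.

\begin{corollary}\label{cor:exact}
In case (ii) of Lemma~\ref{lem:examples}, run Algorithm~\ref{alg:reg} with $\pi_t=\mathbf 1\{S_t>0\}$. With probability at least $1-C\delta$, it stores $O_{\tau,M}(dL\sqrt N)$ rows, and $\tilde f_N$ and $f_N$ have the same minimizers over $\Theta$.
\end{corollary}

We turn to Algorithm~\ref{alg:glm}. Put $\Delta_t=\eta_t-\bar\eta_t$. In a canonical model, $D_t(\Delta_t)$ is the Kullback--Leibler divergence of the anchor's law for $y_t$ from the true law.

\begin{theorem}\label{thm:pilot}
Consider a canonical model, with any design in any order. With probability at least $1-C\delta$, Algorithm~\ref{alg:glm} has at most $CdL$ terminal rows, and
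\[
\sum_{t\text{ not terminal}}D_t(\Delta_t)\le CdL^2 .
\]
\end{theorem}

Define the Fisher information, the score and the leverage by
\[
\I=\sum_tv_tx_tx_t^\top,\qquad Z=\sum_t\big(y_t-\psi'(\eta_t)\big)x_t,\qquad h=\max_t\ \max\{1,v_t\}\,x_t^\top\I^{-1}x_t .
\]
The vector $\I^{-1}Z$ has covariance $\I^{-1}$, the Cram\'er--Rao bound, and $\E\|\I^{-1}Z\|_\I^2=d$. For logistic regression, $h$ is the largest asymptotic variance of a fitted linear predictor.

\begin{theorem}\label{thm:glm}
Consider a canonical model with $\Lambda^{-1}I_d\preceq\I\preceq\Lambda I_d$ and $h\le c\delta/(dL^2)$, with the rows in any order. With probability at least $1-C\delta$, the MLE $\hat\beta$ exists and the output of Algorithm~\ref{alg:glm} satisfies
\[
\max\big\{\|\tilde\beta-\hat\beta\|_\I,\ \|\tilde\beta-\beta-\I^{-1}Z\|_\I\big\}\le\epsilon+\frac{CdL^2\sqrt h}{\delta}.
\]
On the same event, the running time is $O(L(\nnz(X)+N))+\poly(d,L,1/\epsilon,1/\delta)$. The algorithm stores $O(d^2L)$ numbers, besides $\poly(d,L)$ workspace for sampling from $\nu$.
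\end{theorem}

Let $L_0=\log(NR\Lambda)$, and let $\epsilon$ and $\delta$ tend to zero slowly. If $dhL_0^4\to0$, then $\|\tilde\beta-\hat\beta\|_\I=o_P(\sqrt d)$, so the difference is negligible against the prediction error of the MLE. If $d^2hL_0^4\to0$, the difference is $o_P(1)$. Every linear functional of $\tilde\beta$ is then asymptotically normal with the Cram\'er--Rao variance, because $\log\E e^{su^\top Z}=\frac12s^2e^{O(|s|\sqrt h)}$ when $\|u\|_\I=1$. The standard expansion of the MLE itself has an error bound of the same order $d\sqrt h$ (Lemma~\ref{lem:mle}).

Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:glm} has an error term that does not vanish with $\epsilon$. Such a term is unavoidable.

\begin{theorem}\label{thm:lower}
Let $N$ be large, let $d=1+\lceil20\log N\rceil$, and let $m$ be an integer with $Cd\le m\le N/(4d^2)$. There is a finite family of well-specified logistic models with $N$ rows, $\|x_t\|\le1$, $\|\beta\|\le2d^{3/2}$, $|\eta_t|\le d$ and $1/m\le h\le10/m$, with the following property. Any randomized one-pass algorithm that achieves
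\[
\|\tilde\beta-\hat\beta\|_\I\le\sqrt h/100
\]
with probability at least $0.9$ on each model uses $\Omega(N)$ bits of memory.
\end{theorem}

On these models, with $m\ge Cd^3$ and constant $\delta$, the two error terms in $\sqrt h$ differ only by powers of $\log N$. The family is also regular with $\kappa=N^{O(1)}$. By strong convexity near $\hat\beta$, a loss error $c/m$ implies the accuracy in Theorem~\ref{thm:lower}. Taking $m=O(d)$ shows that a power of $\kappa$, as in Theorem~\ref{thm:main}, is needed when memory is counted in bits.

\section{Conclusions}\label{sec:concl}
When the responses follow the model, a sequence of warm starts built during a single pass delivers full-data precision, whatever the design and its order. In regular models it recovers the loss itself to any additive accuracy. In logistic regression with large predictors that is impossible, but statistical efficiency survives.

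We have not optimized the powers of $d$, and we report no experiments. It remains open whether the factor $d$ between Theorems~\ref{thm:glm} and~\ref{thm:lower} can be removed, and whether Algorithm~\ref{alg:reg} can adapt to an unknown $\omega$.

\appendix
\section{Appendix}
\subsection{Standard tools}
Ville's inequality says that a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. Let $\xi_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Then $\exp(\sum\xi_j-2\sum\mu_j)$ and $\exp(\frac12\sum\mu_j-\sum\xi_j)$ are supermartingales. So with probability at least $1-2\delta$, for all $t$,
\begin{equation}\label{eq:count}
\sum_{j\le t}\xi_j\le2\sum_{j\le t}\mu_j+L,\qquad\sum_{j\le t}\mu_j\le2\sum_{j\le t}\xi_j+2L .
\end{equation}
We also use the following published results.
\begin{enumerate}
\item[(T1)] If a martingale $M_t$ with $M_0=0$ has increments bounded by $a$ and predictable variation $\langle M\rangle_t$, then $\Pr\{\exists t:|M_t|\ge s,\ \langle M\rangle_t\le v\}\le2\exp\{-s^2/(2v+2as)\}$ \cite{Fr}.
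\item[(T2)] A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr\{\xi\le0\}\ge1/e$ and $\Pr\{|\xi|>s\}\le e^{1-s}$ \cite[Section~5]{LV2}.
\item[(T3)] Let a convex subset of $\Theta$ contain a known ball of radius $r$. A density on it proportional to $e^{a^\top\theta}$ can be sampled to total variation error $\delta'$ with a number of operations and membership queries polynomial in $d$ and $\log(R(2+\|a\|)/(r\delta'))$ \cite{LV1}.
\item[(T4)] Suppose Alice holds $n$ bits and sends one message to Bob, who holds an index. If he can output the indexed bit with probability at least $2/3$ on every input, the message needs $\Omega(n)$ bits \cite{KNR}.
\end{enumerate}
The subgradient bound $\Lambda$ and the probe bounds \eqref{eq:probe} are always included among the good events.

\subsection{Proof of Lemma~\ref{lem:examples}}
\begin{proof}
(i) The function $u\mapsto\int\sqrt{p(z)p(z-u)}\,dz$ is even, and it is log-concave by Pr\'ekopa's theorem. Hence $\omega$ is nondecreasing on $[0,\infty)$. Since $\sqrt\omega$ is a Hellinger distance between shifts, it is subadditive. Thus $\omega(w)\le\lceil w/u\rceil^2\omega(u)$, which gives the growth condition. Condition \eqref{eq:R1} holds with equality. If $U\ge0$ is the second difference in \eqref{eq:R2}, then
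\[
\E e^{-U/2}=\int\sqrt{p(z-u)p(z+u)}\,dz=1-\omega(2|u|).
\]
Since $\min\{1,U\}\le3(1-e^{-U/2})$, we get $\E\min\{1,U\}\le3\omega(2|u|)\le12\omega(|u|)$.

(ii) Let $\rho(z)=z(\tau-\mathbf 1\{z<0\})$, $\tau'=\min\{\tau,1-\tau\}$, $u_0=4M/\tau'$ and $a=1/(2Mu_0)$. Take $\phi_t(\eta)=a\rho(y_t-\eta)$. The variable $\xi=\rho(\zeta_t-u)-\rho(\zeta_t)$ satisfies
\[
|\xi|\le|u|,\qquad\xi\ge\tau'|u|-2|\zeta_t|,\qquad\E\xi=\int_0^u(\Pr\{\zeta_t\le s\}-\tau)\,ds\ge\frac{\min\{u^2,|u|\}}{2M}.
\]
For $|u|\le u_0$, the inequality $e^{-s}\le1-s+s^2$ on $[-1,1]$ gives
\[
\E e^{-a\xi/2}\le1-\frac{au^2}{4Mu_0}+\frac{a^2u^2}4=1-\frac{a^2u^2}4 .
\]
For $|u|\ge u_0$, Jensen's inequality gives $\E e^{-a\xi/2}\le e^{-2aM}2^{aM}\le e^{-aM}$. This proves \eqref{eq:R1}. The second difference equals $a(|u|-|\zeta_t|)_+$, whose mean is at most $aMu^2$. This proves \eqref{eq:R2}.

(iii) The condition $|\psi'''|\le\psi''$ implies
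\begin{equation}\label{eq:sc}
e^{-|u|}\psi''(\eta)\le\psi''(\eta+u)\le e^{|u|}\psi''(\eta).
\end{equation}
The left side of \eqref{eq:R1} is $\exp\{-\frac12[\psi(\eta_t)+\psi(\eta_t+u)-2\psi(\eta_t+u/2)]\}$. The bracket is nondecreasing as $u$ moves away from zero, and is at least $v_tu^2/(4e)$ for $|u|\le1$. For $|u|\le1$, the second difference in \eqref{eq:R2} is at most $ev_tu^2$. Both conditions follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}}
Fix a net $\mathcal N$ of $\Theta$ with mesh $\epsilon\delta/(64N\Lambda)$ and $\log|\mathcal N|\le CdL$. Let $V_t$ be the matrix $V$ after row $t$. Define
\[
Q_t(\theta)=\sum_{j\le t}b_j\min\Big\{1,\frac{(x_j^\top(\theta-\beta))^2}{w_j^2}\Big\},\qquad\mathcal C_t=\{\theta\in\Theta:Q_t(\theta)\le\Gamma-4\}.
\]
The sets $\mathcal C_t$ decrease from $\mathcal C_0=\Theta$, and they change only when $b_t=1$. We establish three good events, none of which assumes that the anchors are accurate. A deterministic induction then combines them.

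\begin{lemma}\label{lem:width}
With probability at least $1-C\delta$, for all $t$ we have $\mathcal B_t\subset\mathcal C_t$, and every $\theta\in\mathcal C_{t-1}$ satisfies $|x_j^\top(\theta-\beta)|\le w_j$ for all $j\le t$.
\end{lemma}
\begin{proof}
Fix $\theta$, and put $u=x_t^\top(\theta-\beta)$ and $s=\min\{1,u^2/w_t^2\}$. The assumptions on $\omega$ give $s\,\omega(w_t)\le4\omega(|u|)$. Given the past, $b_t$ is independent of $y_t$, and
\[
\E e^{b_ts/8}\le1+s\,\omega(w_t)/4\le1+\omega(|u|).
\]
Together with \eqref{eq:R1}, this shows that $\exp\{Q_t(\theta)/8-[f_t(\theta)-f_t(\beta)]/2\}$ is a supermartingale. Apply Ville's inequality at each point of $\mathcal N$. On $\Theta$, $f_t$ is $N\Lambda$-Lipschitz, and $Q_t$ is $2N\Lambda$-Lipschitz because $w_j\ge1/\Lambda$. Hence
\[
Q_t(\theta)\le4[f_t(\theta)-f_t(\beta)]+CdL\qquad\text{for all }t\text{ and all }\theta\in\Theta .
\]
This constant does not depend on $\Gamma$. Choosing $\Gamma$ large enough gives $\mathcal B_t\subset\mathcal C_t$.

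Now let $\theta\in\mathcal C_{t-1}$ and $j\le t$, and suppose the second claim holds for all indices below $j$. Then no term of $Q_{j-1}(\theta)$ is truncated, so
\[
\|\theta-\beta\|_{V_{j-1}}^2=R^{-2}\|\theta-\beta\|^2+Q_{j-1}(\theta)\le\Gamma .
\]
The Cauchy--Schwarz inequality and \eqref{eq:probe} give the claim for $j$.
\end{proof}

\begin{lemma}\label{lem:budget}
Let $U_t=\phi_t(\eta_t+6w_t)+\phi_t(\eta_t-6w_t)-2\phi_t(\eta_t)$. With probability at least $1-C\delta$,
\[
\sum_tb_t+\sum_t\omega(w_t)\le Cd^2L^2,\qquad\sum_t\min\{1,U_t\}\le T_0:=C\kappa d^2L^2 .
\]
Moreover, $S_t\le U_t$ whenever $|\bar\eta_t-\eta_t|\le w_t$.
\end{lemma}
\begin{proof}
By \eqref{eq:probe}, an update with $w_t>1/\Lambda$ multiplies $\det V$ by at least $1+1/(4\Gamma)$. Also $\det V_N/\det V_0\le(1+NR^2\Lambda^2)^d$. So there are at most $C\Gamma dL$ such updates. By \eqref{eq:count}, the sum of $\omega(w_t)$ over rows with $w_t>1/\Lambda$ is at most $Cd^2L^2$. The other rows contribute at most $N\omega(1/\Lambda)\le1$. Applying \eqref{eq:count} again bounds $\sum b_t$. It also bounds $\sum\min\{1,U_t\}$, whose conditional means are at most $\kappa\omega(6w_t)\le144\kappa\omega(w_t)$.

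For the last claim, let $s$ be the right derivative of $\phi_t$ at $\eta_t+3w_t$ minus its left derivative at $\eta_t-3w_t$. The interval $[\bar\eta_t-2w_t,\bar\eta_t+2w_t]$ lies between these points, so $S_t\le2w_ts$. On the other hand,
\[
U_t=\int_0^{6w_t}[\phi_t'(\eta_t+u)-\phi_t'(\eta_t-u)]\,du\ge3w_ts .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sample}
Let $u_j(\theta)$ be $x_j^\top(\theta-c_j)$ clipped to $[-2w_j,2w_j]$, and let
\[
M_t(\theta)=\sum_{j\le t}(a_j/\pi_j-1)D_j(u_j(\theta)).
\]
With probability at least $1-C\delta$, $\sup_\Theta|M_t|\le\epsilon/8$ for every $t$ such that $\sum_{j\le t}\min\{1,S_j\}\le T_0$.
\end{lemma}
\begin{proof}
By convexity, $0\le D_j(u_j(\theta))\le S_j$. Terms with $\pi_j\in\{0,1\}$ therefore vanish. Reveal $y_j$ before $a_j$. Then $M_t(\theta)$ is a martingale whose $j$th increment is at most $1/K$ in magnitude and has conditional variance at most $\min\{1,S_j\}/K$. Our choice of $K$ gives $K\ge CT_0dL/\epsilon^2$. So (T1) and a union bound give $|M_t|\le\epsilon/16$ on $\mathcal N$ at all the stated times.

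By Markov's inequality, $\sum_ja_j/\pi_j\le N/\delta$ with probability at least $1-\delta$. Each function $D_j(u_j(\cdot))$ is $2\Lambda$-Lipschitz on $\Theta$. Thus $M_t$ is $(4N\Lambda/\delta)$-Lipschitz, and passing from $\mathcal N$ to $\Theta$ costs at most $\epsilon/16$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Work on the three events above. We prove by induction that $c_t\in\mathcal C_{t-1}$, obtaining (a) and (b) along the way. The case $t=1$ is immediate.

Suppose $c_j\in\mathcal C_{j-1}$ for all $j\le t$. Lemma~\ref{lem:width} gives $|\bar\eta_j-\eta_j|\le w_j$. By Lemma~\ref{lem:budget}, $S_j\le U_j$, so Lemma~\ref{lem:sample} applies at time $t$. For $\theta\in\mathcal B_t\subset\mathcal C_{t-1}$ we have $|x_j^\top(\theta-c_j)|\le2w_j$ for all $j\le t$. No clipping occurs, and hence
\[
|\tilde f_t(\theta)-f_t(\theta)|=|M_t(\theta)|\le\epsilon/8\qquad(\theta\in\mathcal B_t).
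\]
If $\theta\in\Theta\setminus\mathcal B_t$, the segment from $\beta$ to $\theta$ contains a point $\theta'$ with $f_t(\theta')=f_t(\beta)+dL$. Since $dL\ge2$, we have $\tilde f_t(\theta')>\tilde f_t(\beta)$. Convexity then gives
\[
\tilde f_t(\theta)\ge\tilde f_t(\theta')\ge f_t(\beta)+dL-\epsilon/8>\tilde f_t(\beta)+\epsilon/2 .
\]
This proves (a), and shows that every $(\epsilon/2)$-minimizer of $\tilde f_t$ lies in $\mathcal B_t$. The minimizers of $f_t$ lie there too, so (b) holds with error $\epsilon/2+2\epsilon/8$.

If $b_t=1$, then $c_{t+1}\in\mathcal B_t\subset\mathcal C_t$. If $b_t=0$, then $c_{t+1}=c_t\in\mathcal C_{t-1}=\mathcal C_t$. This closes the induction.

Finally, $\sum\pi_t\le K\sum\min\{1,S_t\}\le KT_0$. By \eqref{eq:count}, $O(KT_0)=O(\kappa^2d^5L^5/\epsilon^2)$ rows are stored. Each row costs $O(L(\nnz(x_t)+1))$ operations. There are $O(d^2L^2)$ updates of $V$. Each requires a new probe and the minimization of a convex $O(N\Lambda/\delta)$-Lipschitz function over $\Theta$. The ellipsoid method does this in time polynomial in $d$, $L$ and the number of stored rows. This proves (c).
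\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:exact}}]
Now $M_t\equiv0$. The same induction gives $\tilde f_N=f_N$ on $\mathcal B_N$, and neither function has a minimizer outside $\mathcal B_N$. A stored row has $U_t\ge S_t>0$, which forces $|\zeta_t|<6w_t$. This has conditional probability at most $\min\{1,12Mw_t\}=O_{\tau,M}(\sqrt{\omega(w_t)})$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:budget}, these probabilities sum to $O_{\tau,M}(dL\sqrt N)$. Apply \eqref{eq:count}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pilot}}
\begin{proof}
Assume first that the samples from $\nu$ are exact. Each $\nu$ is log-concave, and there are at most $N$ stages. With probability at least $1-C\delta$, the following three properties hold in every stage.

First, $\|\bar c-\E_\nu\theta\|_{\Sigma^{-1}}\le1/40$, where $\Sigma$ is the covariance of $\nu$. This follows from the tail bound in (T2) and Bernstein's inequality, applied to each whitened coordinate.

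Second, every tested fraction is within $1/16$ of the corresponding $\nu$-probability. Indeed, the score sums at $\bar c$, continued as though the stage never ended, are independent of the test points. So Hoeffding's inequality applies to each of them.

Third, for every initial segment $P$ of the stage,
\begin{equation}\label{eq:lr}
\sum_{t\in P}D_t(\Delta_t)-(\beta-\bar c)^\top\sum_{t\in P}r_tx_t=\sum_{t\in P}[\phi_t(\eta_t)-\phi_t(\bar\eta_t)]\le\lambda-1 .
\end{equation}
The equality is the definition of $D_t$. The inequality is Ville's, since the exponential of the middle expression is a likelihood ratio martingale.

\emph{Each stage reduces the mass.} Let $g$ be the score sum over the nonterminal rows of a stage, and let $\xi=(\theta-\bar c)^\top g$ with $\theta\sim\nu$. Since $g$ did not end the stage, $\nu\{\xi<-\lambda\}\le3/16$. By (T2) and the first property, $\nu\{\xi\le0\}\ge1/e-1/40>1/3$. Thus $\nu\{-\lambda\le\xi\le0\}\ge1/8$. The density bound in (T2) shows that $\xi$ has standard deviation at most $8\lambda$, and so $|\E_\nu\xi|\le\lambda$. If $\alpha\lambda\le1/80$ is a small enough constant, the tail bound in (T2) gives $\E_\nu e^{2\alpha\xi}\le e^{1/80}$.

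The cut at the end of a completed stage removes $\nu$-mass at least $1/16$. By the Cauchy--Schwarz inequality, tilting and cutting multiply the total mass by at most
\[
e^{1/160}\sqrt{15/16}\le e^{-1/40}.
\]
Let $k$ be the number of completed stages. Let $F$ be the product of $\mathbf 1_\Theta$ with all tilts and cuts, without normalization, including the tilt of the unfinished stage if there is one. Then
\[
\int F\le\operatorname{vol}(\Theta)\,e^{1-k/40}.
\]

\emph{The mass near $\beta$ survives.} By \eqref{eq:lr} and $D_t\ge0$, every cut has $(\beta-\bar c)^\top g^+\ge1-\lambda$. Also $\|g^+\|\le N\Lambda$. So the ball of radius $1/(N\Lambda)$ about $\beta$, which lies in $\Theta$, survives all cuts. On this ball $\log F$ is affine, and Jensen's inequality shows that the average of $F$ there is at least $F(\beta)$. Summing \eqref{eq:lr} over the stages gives
\[
\log F(\beta)\ge\alpha\sum_{t\text{ not terminal}}D_t(\Delta_t)-\alpha\lambda(k+1).
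\]
Comparing the two bounds on $\int F$, we obtain
\[
\frac k{80}+\alpha\sum_{t\text{ not terminal}}D_t(\Delta_t)\le d\log(RN\Lambda)+2 ,
\]
which gives both claims.

On this event, the support of every $\nu$ contains a ball of radius $1/(N\Lambda)$, and convex programming finds one of half that radius. The tilt vector has norm at most $N\Lambda$. So (T3) draws each sample to total variation error $\delta/(CNdL)$ in $\poly(d,L)$ time. Coupling these with exact samples adds at most $\delta$ to the failure probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glm}}
The following expansion is standard; compare \cite{Bach}.

\begin{lemma}\label{lem:mle}
Let $\varrho=\|Z\|_{\I^{-1}}$. If $8\varrho\sqrt h\le1$, then the MLE exists and is unique, $\|\hat\beta-\beta\|_\I\le4\varrho$, and $\|\hat\beta-\beta-\I^{-1}Z\|_\I\le16\varrho^2\sqrt h$.
\end{lemma}
\begin{proof}
We may assume $\varrho>0$. If $\|u\|_\I\le4\varrho$, then $|x_t^\top u|\le1/2$ for all $t$. By \eqref{eq:sc},
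\[
f_N(\beta+u)-f_N(\beta)\ge-\varrho\|u\|_\I+\tfrac12e^{-1/2}\|u\|_\I^2 .
\]
This is positive when $\|u\|_\I=4\varrho$. So the strictly convex function $f_N$ has its minimizer $\beta+u$ inside that ellipsoid. The score equation reads
\[
Z-\I u=\sum_t\big[\psi'(\eta_t+x_t^\top u)-\psi'(\eta_t)-v_tx_t^\top u\big]x_t .
\]
Each bracket is at most $v_t(x_t^\top u)^2$ in magnitude. The right side therefore has $\I^{-1}$-norm at most $\sqrt h\,\|u\|_\I^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:glm}}]
Let $\mathcal T$ be the set of nonterminal rows. Write $W=CdL^2$, $D_t=D_t(\Delta_t)$, $\zeta_t=y_t-\psi'(\eta_t)$ and $h_t=x_t^\top\I^{-1}x_t$. For a symmetric matrix $A$, let $|A|_\I$ be the spectral norm of $\I^{-1/2}A\I^{-1/2}$.

By \eqref{eq:sc}, $\E e^{s\zeta_t}\le e^{v_ts^2}$ for $|s|\le1$. Also $\E\|Z\|_{\I^{-1}}^2=d$. So with probability at least $1-C\delta$, the conclusions of Theorem~\ref{thm:pilot} hold together with
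\begin{equation}\label{eq:noise}
\|Z\|_{\I^{-1}}^2\le d/\delta,\qquad|\zeta_t|\le CL\sqrt{\max\{1,v_t\}}\quad\text{for all }t .
\end{equation}
The coins $a_t$ and the probes do not affect the anchors or $\mathcal T$. We condition on the responses, the anchors and $\mathcal T$, within this event.

\emph{Step 1: scalar bounds.} We have $D_t=\int_{\bar\eta_t}^{\eta_t}(\eta_t-s)\psi''(s)\,ds$. The same integral with $\psi'''$ equals $r_t-\bar v_t\Delta_t-\zeta_t$. Hence
\begin{equation}\label{eq:rem}
|r_t-\bar v_t\Delta_t-\zeta_t|\le D_t .
\end{equation}
Moreover, \eqref{eq:sc} gives
\begin{equation}\label{eq:cases}
(v_t+\bar v_t)\Delta_t^2\le CD_t\ \text{ if }|\Delta_t|\le1,\qquad v_t+\bar v_t|\Delta_t|\le CD_t\ \text{ if }|\Delta_t|>1 .
\end{equation}
For the second bound, restrict the integral to an interval of length $1/2$ at either end.

\emph{Step 2: the exact quadratic model.} Let $\bar H=\lambda_0I_d+\sum_{\mathcal T}\bar v_tx_tx_t^\top$, and let $\|u\|_\I=1$. For $|\Delta_t|\le1$ we have $|\bar v_t-v_t|\le2v_t|\Delta_t|$. By the Cauchy--Schwarz inequality and \eqref{eq:cases}, such rows of $\mathcal T$ contribute to $|u^\top(\bar H-\I)u|$ at most
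\[
2\sqrt h\sum v_t|\Delta_t|\,|x_t^\top u|\le C\sqrt{hW}.
\]
The other rows of $\mathcal T$ contribute at most $ChW$ by \eqref{eq:cases}. Each terminal row contributes at most $h$. Since $hW$ is small,
\begin{equation}\label{eq:hess}
|\bar H-\I|_\I\le C\sqrt{hW}+\lambda_0\Lambda\le1/4 .
\end{equation}
Using \eqref{eq:rem} on $\mathcal T$, and \eqref{eq:noise} on the at most $CdL$ terminal rows, we also get
\begin{equation}\label{eq:score}
\Big\|\sum_{\mathcal T}(r_t-\bar v_t\Delta_t)x_t-Z\Big\|_{\I^{-1}}\le CW\sqrt h .
\end{equation}

\emph{Step 3: sampling.} The final matrix $H$ has mean $\bar H\preceq2\I$. By Markov's inequality for $\operatorname{tr}(\I^{-1}H)$, we have $H\preceq(2d/\delta)\I$ with probability at least $1-\delta$. Since $H$ only increases, this and \eqref{eq:probe} imply, for all $t\in\mathcal T$,
\[
\pi_t\ge\min\{1,K'\bar v_th_t\},\qquad K'=K\delta/(2d).
\]
Let $\xi_t=a_t/\pi_t-1$ when this predictable inequality holds, and let $\xi_t=0$ otherwise. Martingale increments are orthogonal, so \eqref{eq:cases} gives, with all sums over $\mathcal T$,
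\begin{align*}
\E\Big\|\sum\xi_t\bar v_t\I^{-1/2}x_tx_t^\top\I^{-1/2}\Big\|_F^2&\le\sum\bar v_th_t/K'\le2d/K',\\
\E\Big\|\sum_{|\Delta_t|\le1}\xi_t\bar v_t\Delta_tx_t\Big\|_{\I^{-1}}^2&\le\sum_{|\Delta_t|\le1}\bar v_t\Delta_t^2/K'\le CW/K'.
\end{align*}
Since $\E|\xi_t|\le2$, we also have
\[
\E\Big\|\sum_{|\Delta_t|>1}\xi_t\bar v_t\Delta_tx_t\Big\|_{\I^{-1}}\le CW\sqrt h .
\]
Now $K'=Cd^2L^2/(\epsilon\delta)^2$. Markov's inequality gives, with probability at least $1-C\delta$,
\begin{equation}\label{eq:samp}
|H-\bar H|_\I\le c\epsilon\sqrt{\delta/d},\qquad\Big\|\sum_{\mathcal T}\Big(\frac{a_t}{\pi_t}-1\Big)\bar v_t\Delta_tx_t\Big\|_{\I^{-1}}\le c\epsilon+\frac{CW\sqrt h}\delta .
\end{equation}

\emph{Step 4: conclusion.} By the definitions of $H$ and $b$,
\[
H(\tilde\beta-\beta)=\sum_{\mathcal T}\Big(r_t-\frac{a_t}{\pi_t}\bar v_t\Delta_t\Big)x_t-\lambda_0\beta=:Z+E .
\]
We have $\|\lambda_0\beta\|_{\I^{-1}}\le\lambda_0R\sqrt\Lambda\le c\epsilon$. So \eqref{eq:score} and \eqref{eq:samp} give $\|E\|_{\I^{-1}}\le2c\epsilon+CW\sqrt h/\delta$. By \eqref{eq:hess} and \eqref{eq:samp}, $H\succeq\I/2$. Therefore
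\begin{align*}
\|\tilde\beta-\beta-\I^{-1}Z\|_\I&=\big\|H^{-1}[(\I-H)\I^{-1}Z+E]\big\|_\I\\
&\le2|H-\I|_\I\sqrt{d/\delta}+2\|E\|_{\I^{-1}}\le\epsilon+CW\sqrt h/\delta .
\end{align*}
Lemma~\ref{lem:mle} applies by \eqref{eq:noise} and the assumption on $h$. It gives the comparison with $\hat\beta$.

Each update of $H$ multiplies $\det H$ by at least $1+1/(4K)$, and $\lambda_0I_d\preceq H\preceq2\Lambda I_d$. So there are $O(KdL)$ updates, each costing $\poly(d,L)$. Theorem~\ref{thm:pilot} bounds the number of half-spaces and of stages by $O(dL)$. The remaining work is $O(L(\nnz(x_t)+1))$ per row. The time and storage bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The construction hides one informative row among many whose responses are almost deterministic.

\emph{The models.} Let $n=\lfloor N/2\rfloor$ and $\sigma(s)=1/(1+e^{-s})$. By Hoeffding's inequality and a union bound, there are $u_1,\ldots,u_n\in\{0,1\}^{d-1}$ with pairwise Hamming distances at least $(d-1)/4\ge5\log N$. Put $x^{(j)}=(1,u_j)/\sqrt d$.

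For an index $i\le n$, let $z_k=(1-2u_{ik})e_{k+1}/\sqrt d$ for $k<d$, where $e_1,\ldots,e_d$ is the standard basis. Then $x^{(i)},z_1,\ldots,z_{d-1}$ is a basis of $\R^d$, and
\begin{equation}\label{eq:basis}
x^{(j)}=x^{(i)}+\sum_{k:\,u_{jk}\ne u_{ik}}z_k .
\end{equation}
Define $\beta$ by $\beta^\top x^{(i)}=0$ and $\beta^\top z_k=1$ for all $k$. Then $\|\beta\|\le2d^{3/2}$, and $\beta^\top x^{(j)}$ is the Hamming distance between $u_i$ and $u_j$.

For $A\in\{0,1\}^n$, the stream begins with the rows $A_jx^{(j)}$, $j\le n$. It continues with $m$ copies of $x^{(i)}$ and $dm$ copies of each $z_k$, and is padded to length $N$ with zero rows. The family is indexed by $(A,i)$.

The repeated rows alone give $\I\succeq\frac m4x^{(i)}x^{(i)\top}+\frac{dm}6\sum_kz_kz_k^\top$. With \eqref{eq:basis}, this yields $h\le10/m$. Let $w$ satisfy $w^\top x^{(i)}=1$ and $w^\top z_k=0$ for all $k$. Then $w^\top x^{(j)}=1$ for every $j$, and $w^\top\I w\le(m+1)/4+N^{-4}\le m$. Hence $h\ge1/m$.

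\emph{The protocol.} Let $\mathcal E$ be the event that every nonzero row among the first $n$ has response $1$. Its probability is at least $(1-N^{-4})/2\ge0.49$.

Alice holds $A$ and runs the algorithm on the first $n$ rows. She uses response $1$ for nonzero rows and fair coins for zero rows, and then sends the memory state. Bob holds $i$, draws the remaining responses from the model, and finishes the run. The resulting stream has exactly the model law conditioned on $\mathcal E$.

Unconditionally, the algorithm succeeds and $\|Z\|_{\I^{-1}}^2\le100d$ except with probability $0.11$. Conditionally on $\mathcal E$, both hold with probability at least $3/4$. As $m\ge Cd$, Lemma~\ref{lem:mle} then gives $|x_t^\top(\hat\beta-\beta)|\le1/2$ for every row.

Let $Y_0$ be the sum of Bob's responses at the $m$ copies of $x^{(i)}$. The score equation in the direction $w$ is
\[
m\,\sigma(\hat\beta^\top x^{(i)})-Y_0=\sum_{j\le n}A_j\big[1-\sigma(\hat\beta^\top x^{(j)})\big].
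\]
The right side is at most $2N^{-4}$ if $A_i=0$, and at least $\sigma(-1/2)>1/3$ if $A_i=1$. Replacing $\hat\beta$ by $\tilde\beta$ changes the left side by at most
\[
\frac m4\sqrt h\,\|\tilde\beta-\hat\beta\|_\I\le\frac{mh}{400}\le\frac1{40}.
\]
So Bob recovers $A_i$ by comparing $m\,\sigma(\tilde\beta^\top x^{(i)})-Y_0$ with $1/6$. By (T4), the memory state has $\Omega(N)$ bits.
\end{proof}

\end{document}
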